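\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem,parskip,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{fact}{Fact}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\FW}{FW}
\DeclareMathOperator{\Size}{Size}

\title{\Large Tight Size Results for Memorization of Separated Data by\\ Threshold and Binarized Neural Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\section{Introduction}

This paper concerns layered networks with sign activations, called \emph{threshold networks}, and their special case with weights $\pm1$, the \emph{Binarized Neural Networks} (BNNs). A network memorizes a labelled data set if it classifies every point correctly. Baum~\cite{baum} asked whether depth allows $n$ points of $\R^d$ to be memorized with $O(\sqrt n)$ threshold neurons. Vershynin~\cite{vershynin} achieved this up to logarithmic factors for unit vectors at pairwise distance at least $\delta$, with an additional cost exponential in $1/\delta^2$. The best bounds we know of are due to Rajput, Sreenivasan, Papailiopoulos and Karbasi~\cite{rajput}. Their network has $O(\delta^{-1}\log^2 n+\sqrt n\log^2 n)$ neurons, of which $O(\delta^{-1}\log n)$ are in the first hidden layer. Their lower bound for that layer is $\Omega(\delta^{-1/2}/\log(1/\delta))$. The true cost of a small separation was left open.

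We determine this cost up to absolute constants. For $\delta\le 1/2$ and $n\delta\ge3$, put
\[
S=\frac{\min\{d,\ \log(n\delta)\}}{\delta}.
\]
First, we prove that the first hidden layer needs $\Theta(S)$ neurons in the worst case. This is the main result. It shows that the width $\delta^{-1}\log n$ of~\cite{rajput} is necessary when $d\ge\log n$ and $n\delta\ge n^{\Omega(1)}$, and it improves that width when $d$ or $\log(n\delta)$ is $o(\log n)$. Second, we prove that the optimal total number of neurons is $\Theta(S+\sqrt{n/\log n})$. Third, we prove that for BNNs it is $\Theta(S+\sqrt n)$. Constant depth suffices in both cases. In particular, Baum's target of $O(\sqrt n)$ neurons can be met for all $\delta$-separated data exactly when $\delta=\Omega(\min\{d,\log n\}/\sqrt n)$. The BNN results hold for all $n\delta\ge3$. For real weights the lower bound $\Omega(S)$ assumes $n\delta\ge\log^2n$; in the remaining range our bounds differ by a factor $O(\log\log n)$.

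Our lower bound shares an observation with the analysis of uniform occlusion by Goyal and Dutta~\cite{gd}. Along a one-parameter perturbation of the input, a sign network is piecewise constant, and all its breakpoints come from the first hidden layer (related observations appear in~\cite{baum,rajput,kcb}). They use this to verify robustness. We show that some robustness is \emph{forced}: with $m$ first-layer neurons, a Gaussian perturbation of length about $\delta$ meets no breakpoint with probability at least $e^{-4m\delta}$, however the neurons are placed. The more direct arguments fall short of $S$. Random clusters and close pairs serve as obstructions in~\cite{rajput,hj}, where hyperplanes are examined one at a time, but counting the pairs that one neuron separates cannot give more than $O(1/\delta)$. Counting cells, as in one-bit compressed sensing~\cite{jlbb}, gives $d/\delta$ only from about $\delta^{-d}$ points, whereas we need $2^{O(d)}\delta^{-1}\log^2(1/\delta)$.

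Section~2 fixes the model and states the tools that we cite. Section~3 treats the three problems in turn and ends with an example.

\section{Background}

Logarithms are natural unless a base is shown, norms are Euclidean, and all implied constants are absolute.

\subsection{Threshold Networks and BNNs}\label{sec:model}

A \emph{neuron} computes $\sign(\ip{u}{x}+b)$, where $\sign(t)=+1$ for $t\ge0$ and $\sign(t)=-1$ otherwise. A \emph{threshold network} $\Psi:\R^d\to\{-1,+1\}$ is a sequence of layers of neurons. The first hidden layer reads the input, each later layer reads only the layer before it, and the last layer is a single neuron. A \emph{BNN} is a threshold network whose consecutive layers, including the input, are fully connected with weights in $\{-1,+1\}$. Each neuron has its own real bias.

In constructions we read the outputs of neurons as $0$ and $1$, and write $[t\ge\theta]$ for a neuron. This convention changes only the biases. The AND or OR of any set of bits and negated bits is then one neuron with weights in $\{-1,0,1\}$. So is a copy of a bit into the next layer.

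\subsection{Separated Data and Memorization}

A \emph{$\delta$-separated data set} is a finite subset of the unit ball of $\R^d$, with pairwise distances at least $\delta$, in which each point has a label in $\{-1,+1\}$. A network \emph{memorizes} it if it outputs the label of every point.

We assume throughout that $0<\delta\le1/2$ and $n\delta\ge3$, so that $S\ge1/\delta$. The case $n\delta<3$ is elementary, with answer $\Theta(n)$. Indeed, $n-1$ separating neurons followed by AND and OR gadgets always suffice, and collinear points with alternating labels need $\Omega(n)$ neurons by the next lemma.

\subsection{Breakpoints}

The \emph{code} of a point is the vector of outputs of the first hidden layer. A neuron \emph{separates} two points if its outputs on them differ. The following is the principle of~\cite{gd}, for an arbitrary direction of perturbation.

\begin{lemma}[Breakpoints Come from the First Layer]\label{lem:break}
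For $x,v\in\R^d$, the function $c\mapsto\Psi(x+cv)$ is piecewise constant, with at most one breakpoint for each first-layer neuron. If $\Psi(p)\ne\Psi(q)$, then some first-layer neuron separates $p$ and $q$, and its hyperplane meets the segment $[p,q]$.
\end{lemma}
\begin{proof}
The output is a function of the code. Each first-layer pre-activation is affine in $c$, so its sign changes at most once, and only at a zero.
\end{proof}

\subsection{Counting and Probability}

\begin{fact}[\v{S}id\'ak~\cite{sidak}]\label{f:sidak}
If $G_1,\dots,G_m$ are centred and jointly Gaussian, and $t_1,\dots,t_m>0$, then
$\Pr(|G_j|<t_j\text{ for all }j)\ge\prod_j\Pr(|G_j|<t_j)$.
\end{fact}

\begin{fact}[Cover~\cite{cover}]\label{f:cover}
Neurons with $D$ inputs produce at most $2\sum_{i=0}^{D}\binom{s-1}{i}$ output patterns on $s$ given points. This number is at most $2s^D$, and at most $2(es/D)^D$ if $s\ge D$.
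\end{fact}

\begin{fact}[The $\varepsilon$-net bound~\cite{hw,behw}]\label{f:net}
Let $\mathcal R$ be a family of subsets of a probability space that cuts out at most $\Pi(s)$ subsets from any $s$ points. If $T\ge8/\varepsilon$, then the probability that some member of $\mathcal R$ of measure at least $\varepsilon$ contains none of $T$ independent samples is at most $2\,\Pi(2T)\,2^{-\varepsilon T/2}$.
\end{fact}

Our families are semialgebraic, so the measurability conditions of Fact~\ref{f:net} hold.

\section{Size Complexity Results}

\subsection{Problem 1: Width of the First Hidden Layer}

\begin{definition}[First-Layer Width]
$\FW(n,d,\delta)$ is the least $m$ such that every $\delta$-separated data set of at most $n$ points in $\R^d$ is memorized by a threshold network with at most $m$ neurons in its first hidden layer. The later layers are unrestricted. $\FW_{\pm}(n,d,\delta)$ is the same quantity for BNNs.
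\end{definition}

\subsubsection*{Upper Bound Proof}

\begin{lemma}[Distinct Codes]\label{lem:codes}
For every $\delta$-separated set of at most $n$ points, there are $O(S)$ neurons with weights $\pm1$ that separate all pairs of points.
\end{lemma}

The proof uses quantized random projections, as in~\cite{datar}. Step~2 is an argument in the style of Kashin's theorem~\cite{kashin}.

\begin{proof}\leavevmode
\begin{enumerate}[label=\textbf{Step \arabic*:},leftmargin=4em]
\item \textbf{Comb Gadget.} The \emph{comb} of $u\in\{-1,1\}^d$ consists of the neurons $\sign(\ip{u}{\cdot}-j\delta/2)$ for the integers $|j|\le10/\delta$. It has at most $21/\delta$ neurons. For $x,y$ in the unit ball with $\|x-y\|\ge\delta$, let
\[
R_{x,y}=\{u:\ |\ip ux|\le4,\ \ |\ip u{x-y}|\ge\delta/2\}.
\]
If $u\in R_{x,y}$, then the comb of $u$ separates $x$ and $y$. Indeed, with $a=\ip ux$, each of $(a-\delta/2,a]$ and $(a,a+\delta/2]$ contains a threshold of the comb.

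Let $u$ be uniformly random. Since $\E\ip uz^2=\|z\|^2$ and $\E\ip uz^4\le3\|z\|^4$, the Paley--Zygmund inequality gives $|\ip u{x-y}|\ge\delta/2$ with probability at least $3/16$. Chebyshev's inequality gives $\Pr(|\ip ux|>4)\le1/16$. Hence
\begin{equation}\label{eq:comb}
\Pr(u\in R_{x,y})\ge1/8.
\end{equation}

\item \textbf{The Bound $O(d/\delta)$.} Membership in $R_{x,y}$ is determined by four neurons with input $u$. By Fact~\ref{f:cover}, these sets have $\Pi(2T)\le16(2eT/d)^{4d}$ for $T\ge d$. Take $T=Cd$ random combs. By \eqref{eq:comb} and Fact~\ref{f:net}, they fail on some pair with probability at most $32(2eC)^{4d}2^{-Cd/16}$. This is less than $1$ for a large constant $C$.

\item \textbf{Balanced Splits.} Consider $s\ge4$ distinct points. For $x\ne y$ we have $\Pr(\ip u{x-y}=0)\le1/2$. Thus for some $u\in\{-1,1\}^d$ at most half of the pairs have equal projections. If $a$ points share a projection, then $a(a-1)\le s(s-1)/2$, and so $a\le3s/4$. As the bias $b$ increases, the number of points with $\ip ux+b\ge0$ rises from $0$ to $s$ in jumps of at most $3s/4$. At one of the breakpoints it therefore lies in $[s/8,7s/8]$.

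\item \textbf{The Bound $O(\log(n\delta)/\delta)$.} Put $K=n\delta\ge3$. Starting from the whole set, split any part with more than $K$ points by Step~3. Each part so created has at least $K/8$ points, so at most $8/\delta$ neurons are used. At most $nK=K^2/\delta$ pairs remain unseparated.

Add $\lceil16\log K\rceil$ random combs. By \eqref{eq:comb}, each pair survives them with probability at most $K^{-2}$. For some choice of the combs, at most $1/\delta$ pairs survive. Separate each surviving pair $x,y$ by its own neuron, with weights $u_i=\sign(x_i-y_i)$.
\end{enumerate}
The smaller of the constructions in Steps 2 and 4 has $O(S)$ neurons.
\end{proof}

Once the codes are distinct, one AND gadget for each positive point and a final OR gadget memorize the data. To obtain a BNN we use the following observation.

\begin{lemma}[Removing Zero Weights]\label{lem:zero}
A network with weights $\pm1$ in its first hidden layer and weights in $\{-1,0,1\}$ elsewhere is equivalent to a BNN of the same depth in which each hidden layer is twice as wide.
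\end{lemma}
\begin{proof}
Duplicate each hidden neuron. Replace the outgoing weights $1$, $0$, $-1$ by the pairs $(1,1)$, $(1,-1)$, $(-1,-1)$, and double the biases after the first hidden layer.
\end{proof}

Thus $\FW\le\FW_\pm=O(S)$.

\subsubsection*{Lower Bound Proof}

We define a \emph{random chord} in $\R^k$, $k\ge3$, as follows. Choose $x$ uniformly on the sphere of radius $r=\sqrt{1-\delta^2/4}$, and a uniform unit vector $v$ orthogonal to $x$. The chord is the segment with endpoints $x\pm\delta v/2$. It has length $\delta$, and each endpoint is uniform on the unit sphere.

A coordinate of a uniform unit vector in $\R^k$ has density
\begin{equation}\label{eq:density}
\frac{\Gamma(k/2)}{\sqrt\pi\,\Gamma((k-1)/2)}\,(1-t^2)^{(k-3)/2}\le\sqrt{\frac k{2\pi}}.
\end{equation}
As $r^2\ge15/16$, both $\ip ux$ and $\ip uv$ have density at most $\sqrt k/2$ for every unit vector $u$.

\begin{lemma}[Chords without Breakpoints]\label{lem:chord}
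For any $m$ affine hyperplanes in $\R^k$, a random chord misses all of them with probability at least
\[
e^{-4m\delta}-2e^{-3k/10}.
\]
\end{lemma}
\begin{proof}
Write the hyperplanes as $\ip{u_j}{\cdot}+b_j=0$ with $\|u_j\|=1$, and put $t_j=|\ip{u_j}x+b_j|$. Each $t_j$ is almost surely positive and has density at most $\sqrt k$.

Given $x$, let $g$ be a standard Gaussian vector in $x^\perp$. Take $v=g/\|g\|$ and $z=\delta g/\sqrt k$, and consider the one-parameter perturbation
\[
I=\{x+cz:\ -1\le c\le1\}.
\]
It misses the $j$th hyperplane exactly when $|\ip{u_j}z|<t_j$. Given $x$, the variables $\ip{u_j}z$ are centred and jointly Gaussian, with variances at most $\delta^2/k$. A standard Gaussian $\gamma$ satisfies $\Pr(|\gamma|<s)\ge\varphi(s)$, where $\varphi(s)=1-e^{-s^2/2}$. Fact~\ref{f:sidak} therefore gives
\[
\Pr(I\text{ misses all hyperplanes}\mid x)\ge\prod_{j=1}^m\varphi\big(t_j\sqrt k/\delta\big).
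\]
The distances $t_j$ may depend on one another in any way. After taking logarithms, only their individual distributions matter, and
\[
\E\Big[-\log\varphi\big(t_j\sqrt k/\delta\big)\Big]
\le\delta\int_0^\infty-\log\big(1-e^{-s^2/2}\big)\,ds
=\delta\sqrt{\frac\pi2}\sum_{i\ge1}i^{-3/2}<4\delta .
\]
By Jensen's inequality, $I$ misses all hyperplanes with probability at least $e^{-4m\delta}$.

The chord lies in $I$ unless $\|g\|^2<k/4$. By Markov's inequality, this has probability at most
\[
e^{3k/8}\,\E e^{-3\|g\|^2/2}=e^{3k/8}\,2^{-(k-1)}\le2e^{-3k/10}.\qedhere
\]
\end{proof}

\paragraph{Construction of the Data Set}
Let $k=\lfloor\min\{d,\log(n\delta)\}\rfloor\ge1$, so that $S\le2k/\delta$. Let $k_0$ be a sufficiently large absolute constant.

If $k<k_0$, it is enough to force $\Omega(1/\delta)$ neurons. Place $\lfloor1/\delta\rfloor+1\le n$ points at spacing $\delta$ on a radius of the ball, with alternating labels. Lemma~\ref{lem:break} forces $\lfloor1/\delta\rfloor$ first-layer neurons. For $d\ge2$ the points may instead be placed at angular spacing $2\delta$ on a great circle. A neuron changes its output at most twice along the circle, so half as many neurons are forced.

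From now on let $k\ge k_0$, and work in the span $\R^k$ of the first $k$ coordinates. Put
\[
m=\Big\lfloor\frac k{80\delta}\Big\rfloor,\qquad
T=\big\lfloor\min\{n/2,\ \delta^{-k/3}\}\big\rfloor,\qquad
\varepsilon=\tfrac12e^{-k/10}.
\]
Draw $T$ independent random chords, and give the two endpoints of each chord opposite labels. By Lemma~\ref{lem:chord},
\begin{equation}\label{eq:miss}
\text{a random chord misses any given $2m$ hyperplanes with probability at least }3\varepsilon/2.
\end{equation}

We need two estimates on $T$:
\begin{align}
\varepsilon T&\ge k^2/\delta, \label{eq:T1}\\
\varepsilon T&\ge k^2\log(8T)/\delta\qquad\text{if }n\delta\ge\log^2n. \label{eq:T2}
\end{align}
Suppose first that $T=\lfloor n/2\rfloor$. Then $\delta T\ge n\delta/3\ge e^k/3$. If also $n\delta\ge\log^2n$, then $\log(8T)\le2\log n\le2\sqrt{n\delta}$, so $\delta T/\log(8T)\ge e^{k/2}/6$. Suppose next that $T=\lfloor\delta^{-k/3}\rfloor$. Then
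\[
\delta T/\log(8T)=\Omega(\delta T^{3/4})=\Omega(\delta^{1-k/4})=\Omega(2^{k/4}).
\]
Since $2^{1/4}>e^{1/10}$, both estimates follow for large $k_0$.

\paragraph{Separation of the Data Set}
The convex hull of a spherical cap of Euclidean radius $\delta$ lies in a ball of radius $\delta$. Surface area is monotone for nested convex bodies, so the cap covers at most a fraction $\delta^{k-1}$ of the unit sphere. Endpoints of different chords are independent. Hence the data set fails to be $\delta$-separated with probability at most $2T^2\delta^{k-1}\le2\delta^{k/3-1}<1/4$.

\paragraph{Correctness for Threshold Networks}
Assume $n\delta\ge\log^2n$. To each list of $m$ neurons on $\R^k$, associate the set of chords whose endpoints are separated by none of them. Constant neurons separate nothing, so by \eqref{eq:miss} each such set has measure at least $\varepsilon$.

The $4T$ endpoints of $2T$ chords admit at most $(2(4T)^k)^m$ assignments of codes, by Fact~\ref{f:cover}. With \eqref{eq:T2} this gives
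\[
\Pi(2T)\le(8T)^{km}\le e^{\varepsilon T/80}.
\]
By Fact~\ref{f:net}, except with probability $2e^{\varepsilon T/80}2^{-\varepsilon T/2}<1/4$, every list of $m$ neurons gives equal codes to the endpoints of some sampled chord. These endpoints have opposite labels. So with positive probability the data set is $\delta$-separated and, by Lemma~\ref{lem:break}, no network with at most $m$ first-layer neurons memorizes it.

\paragraph{Correctness for BNNs}
Here the extra assumption can be dropped. On $\R^k$, each first-layer hyperplane of a BNN has a unit normal $u\in\{\pm1/\sqrt k\}^k$. Put $\eta=\delta e^{-k}$, and for these normals consider the slabs
\[
\{y:\ i\eta\le\ip uy\le(i+1)\eta\},\qquad i\in\mathbb Z,
\]
that meet the unit ball. There are at most $3\cdot2^k/\eta\le e^{2k}/\delta$ of them. Every first-layer hyperplane that meets the ball lies in one of these slabs.

A chord that meets a slab either meets one of its two bounding hyperplanes or lies inside it. The second case requires $|\ip uv|\le e^{-k}$, which has probability at most $\sqrt k\,e^{-k}$. Given such a $v$, the midpoint $x$ is uniform on the sphere of radius $r$ in $v^\perp$, and the projection of $u$ to $v^\perp$ has length at least $1/2$. By \eqref{eq:density} in dimension $k-1$, the midpoint lies in the slab with conditional probability at most $\sqrt k\,\eta$. So the second case has probability at most $k\delta e^{-2k}$.

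By \eqref{eq:miss}, a random chord therefore misses any given $m$ slabs with probability at least $3\varepsilon/2-k^2e^{-2k}\ge\varepsilon$. As $m\delta\ge e$, the number of sets of at most $m$ slabs is at most $(e^{2k+1}/(m\delta))^m\le e^{2km}$. By \eqref{eq:T1}, the probability that some such set meets all $T$ chords is at most
\[
e^{2km-\varepsilon T}\le e^{-\varepsilon T/2}<1/4.
\]
As before, we obtain a $\delta$-separated data set that no BNN with at most $m$ first-layer neurons memorizes.

In both cases the width must be at least $m+1>k/(80\delta)\ge S/160$. We have proved the following.

\begin{theorem}\label{th:width}
Let $0<\delta\le1/2$ and $n\delta\ge3$. Then
\[
\FW_\pm(n,d,\delta)=\Theta\!\left(\frac{\min\{d,\log(n\delta)\}}{\delta}\right).
\]
The same formula holds for $\FW(n,d,\delta)$ if $n\delta\ge\log^2n$. Otherwise $\FW(n,d,\delta)$ lies between $\Omega(1/\delta)$ and $O(\min\{d,\log\log n\}/\delta)$. For $d\ge2$, the lower bounds hold for data on the unit sphere.
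\end{theorem}

\subsection{Problem 2: Number of Neurons of a Threshold Network}

\begin{definition}[Memorization Size]
$\Size(n,d,\delta)$ is the least $N$ such that every $\delta$-separated data set of at most $n$ points in $\R^d$ is memorized by a threshold network, of any depth, with at most $N$ neurons. $\Size_\pm(n,d,\delta)$ is the same quantity for BNNs. The triple $(n,d,\delta)$ is \emph{admissible} if the unit ball of $\R^d$ contains a $\delta$-separated set of $n$ points.
\end{definition}

The balls of radius $\delta$ around a maximal $\delta$-separated set cover the unit ball. Hence every triple with $n\le\delta^{-d}$ is admissible.

\subsubsection*{Upper Bound Proof}

Lemma~\ref{lem:codes} gives distinct codes in $\{0,1\}^M$ with $M=O(S)$. Following~\cite{rajput}, we shorten them with parities. We save neurons because the parities have to be correct only on the data.

\begin{lemma}[Parity Gadget]\label{lem:parity}
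Given at most $n$ codes in $\{0,1\}^M$, any $O(\log^2n)$ parities of subsets of the bits can be computed on these codes by two layers with weights in $\{-1,0,1\}$ and $O(M+\log^5n)$ neurons.
\end{lemma}
\begin{proof}
Fix a subset $A$ and put $B=\lceil\sqrt{2M\log(4n)}\rceil$. By Hoeffding's inequality and a union bound, there are signs $\sigma_i$ such that $t=\sum_{i\in A}\sigma_iz_i$ satisfies $|t|\le B$ on all given codes $z$. The required parity is that of $t$, and it equals
\[
\sum_{j\text{ odd},\ |j|\le B}\big([t\ge j]-[t\ge j+1]\big).
\]
This takes $O(B)$ neurons. The total is $O(\sqrt M\log^{5/2}n)=O(M+\log^5n)$.
\end{proof}

\paragraph{Network Construction}
We may assume that $n$ is large. Put $\ell=\lfloor(\log_2n)/8\rfloor$, $w=\lceil\sqrt{n/\ell}\,\rceil$ and $\mathbb Z_w=\{0,\dots,w-1\}$. A \emph{digit} is a group of $w$ neurons of which exactly one outputs $1$. It represents an element of $\mathbb Z_w$, and every real function of that element is linear in the $w$ outputs.

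Step~2 below stores permutations in the weights. This device comes from the Nechiporuk--Lupanov synthesis of threshold circuits~\cite{lupanov}; see also~\cite{maass}. Step~4 uses universal hashing~\cite{cw}.

\begin{enumerate}[label=\textbf{Step \arabic*:},leftmargin=4em]
\item \textbf{Interval Gadget.} Let $t$ be an affine function of the current layer, and let $a$ be a digit in that layer. Suppose $\theta_0(a)\le\dots\le\theta_w(a)$ and $\theta_0(a)\le t<\theta_w(a)$. The neurons $e_j=[t\ge\theta_j(a)]$, followed by the neurons $[e_j-e_{j+1}\ge1]$, compute the digit $j$ with $\theta_j(a)\le t<\theta_{j+1}(a)$. The thresholds may also be constants.

\item \textbf{Table Gadget.} Let $F:\mathbb Z_w^2\to\mathbb Z_w$ be arbitrary. For each $a$, choose a permutation $\pi_a$ such that $F(a,\pi_a(j))$ is nondecreasing in $j$. Given digits $a$ and $c$, first compute the digit $j$ with $c=\pi_a(j)$. Its $j$th neuron is the AND of $[c\ge\pi_a(j)]$ and $[\pi_a(j)\ge c]$. Then apply the interval gadget with $t=j$ and $\theta_i(a)=|\{c':F(a,c')<i\}|$. The result is the digit $F(a,c)$.

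\item \textbf{Keys and Groups.} A uniformly random parity agrees on two distinct codes with probability $1/2$. So some $J=\lceil2\log_2n\rceil$ parities distinguish all codes. Compute them by Lemma~\ref{lem:parity}, and read them as an integer \emph{key} $t<2^J\le w^5$. Five interval gadgets give the base-$w$ digits $t_1,\dots,t_5$ of $t$. Each is applied to $t$ minus the contribution of the leading digits already found.

Sort the keys, with ranks starting at $0$. Let $\tau_i$ be the key of rank $i\ell$, or $2^J$ if there is none. The intervals $[\tau_i,\tau_{i+1})$, $0\le i<w^2$, divide the keys into \emph{groups} of size at most $\ell$. Two interval gadgets, with thresholds $\tau_{jw}$ and then $\tau_{aw+j}$, compute digits $a,c$ such that $t$ lies in group $aw+c$.

\item \textbf{Labels.} For tables $H_1,\dots,H_5:\mathbb Z_w^2\to\mathbb Z_w$ and $G:\mathbb Z_w^2\to\{0,1\}$, define
\[
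f_s(t)=G\Big(s,\ \sum_{i=1}^5H_i(s,t_i)\bmod w\Big),\qquad s\in\mathbb Z_w.
\]
The network computes $s=F(a,c)$ for one more table $F$, and outputs $f_s(t)$.
\end{enumerate}

\paragraph{Correctness of the Construction}
Choose all entries of $G,H_1,\dots,H_5$ independently and uniformly. Fix a group and a value $s$. Two distinct keys give the same inner sum modulo $w$ with probability $1/w$. So the sums are distinct on the group with probability at least $1-\ell^2/w\ge1/2$. Hence $f_s$ matches all labels in the group with probability at least $2^{-\ell-1}\ge n^{-1/8}/2$.

These events are independent for different $s$. The probability that some group has no matching $s$ is thus at most $w^2\exp(-wn^{-1/8}/2)<1$. Fix tables for which every group has one, and store these values of $s$ in $F$.

\paragraph{Complexity}
After the parities there are seven interval gadgets and eleven table gadgets, four of which add modulo $w$. Each has constant depth and $O(w)$ neurons. Copying the key and the digits forward costs $O(w+J)$ neurons per layer. The total is $O(S+\sqrt{n/\log n})$.

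\subsubsection*{Lower Bound Proof}

Theorem~\ref{th:width} supplies the term $S$. The other term comes from the usual counting argument~\cite{baum}. Let $k=\min\{d,\lceil\log_2n\rceil\}$. If $(n,d,\delta)$ is admissible, then so is $(n,k,\delta)$, because either $k=d$ or $\delta^{-k}\ge2^k\ge n$. Fix $n$ such points in the span of the first $k$ coordinates.

There are at most $2^N$ ways to arrange at most $N$ neurons in layers. Given the outputs of the earlier layers on the data, each neuron has at most $2n^{N+k}$ output patterns, by Fact~\ref{f:cover}. All labellings must occur, so $2^n\le2^N(2n^{N+k})^N$. This gives $N=\Omega(\sqrt{n/\log n})$.

\begin{theorem}\label{th:size}
Let $(n,d,\delta)$ be admissible, with $\delta\le1/2$ and $n\delta\ge\max\{3,\log^2n\}$. Then
\[
\Size(n,d,\delta)=\Theta\!\left(\frac{\min\{d,\log(n\delta)\}}{\delta}+\sqrt{\frac n{\log n}}\right).
\]
The upper bound is attained at constant depth and needs only $n\delta\ge3$.
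\end{theorem}

Since the depth is constant, padding the layers gives a single architecture of this order of size for all data sets with the given parameters, as in~\cite{rajput}.

\subsection{Problem 3: Number of Neurons of a BNN}

\begin{theorem}\label{th:bnn}
Let $(n,d,\delta)$ be admissible, with $\delta\le1/2$ and $n\delta\ge3$. Then
\[
\Size_\pm(n,d,\delta)=\Theta\!\left(\frac{\min\{d,\log(n\delta)\}}{\delta}+\sqrt n\right),
\]
and the upper bound is attained at constant depth.
\end{theorem}

\subsubsection*{Upper Bound Proof}

The table gadget needs large weights, so we use multilevel hashing instead, in the manner of~\cite{bk}.

\paragraph{Network Construction}
Let $Z_0$ be the set of codes from Lemma~\ref{lem:codes}. For $0\le i\le\lfloor\log_2n\rfloor$, suppose $|Z_i|\le n2^{-i}$, and let $w_i$ be the least power of two with $w_i^2\ge2n2^{-i}$. A list of $2\log_2w_i$ parities defines a map $h_i$ from codes to $\mathbb Z_{w_i}^2$. Let $Z_{i+1}$ consist of the codes in $Z_i$ that share their image with another code in $Z_i$.

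For random parities, each code of $Z_i$ lies in $Z_{i+1}$ with probability at most $|Z_i|/w_i^2\le1/2$. Fix $h_i$ with $|Z_{i+1}|\le|Z_i|/2$. The last set produced is empty. Define
\[
Q_i=h_i(Z_{i+1}),\qquad P_i=h_i\big(\{z\in Z_i\setminus Z_{i+1}:\ z\text{ has label }+1\}\big).
\]
The network outputs $+1$ exactly when
\begin{equation}\label{eq:list}
\text{for some }i,\quad h_i(z)\in P_i\quad\text{and}\quad h_j(z)\in Q_j\text{ for all }j<i.
\end{equation}

\paragraph{Correctness of the Construction}
For $z\in Z_j$, we have $h_j(z)\in Q_j$ if and only if $z\in Z_{j+1}$. So for $z\in Z_0$, the last condition in \eqref{eq:list} says that $z\in Z_i$. For such $z$, the condition $h_i(z)\in P_i$ says that $z\notin Z_{i+1}$ and that $z$ has label $+1$. Each code lies in exactly one set $Z_i\setminus Z_{i+1}$, so \eqref{eq:list} holds precisely for the positive codes.

\paragraph{Complexity Analysis}
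The maps $h_i$ use $O(\log^2n)$ parities in all, which Lemma~\ref{lem:parity} computes in parallel. Then $2w_i$ AND gadgets turn the two halves of $h_i(z)$ into digits $(a_\alpha)$ and $(c_\beta)$ of size $w_i$. Membership in any $P\subseteq\mathbb Z_{w_i}^2$ is the OR of the $w_i$ neurons
\[
\Big[a_\alpha+\sum_{\beta:\,(\alpha,\beta)\in P}c_\beta\ge2\Big],\qquad\alpha\in\mathbb Z_{w_i}.
\]
One layer of AND gadgets and a final OR gadget evaluate \eqref{eq:list}. Since $\sum_iw_i=O(\sqrt n)$, the network has constant depth and $O(S+\sqrt n)$ neurons. Its weights after the first hidden layer lie in $\{-1,0,1\}$, so Lemma~\ref{lem:zero} turns it into a BNN.

\subsubsection*{Lower Bound Proof}

Theorem~\ref{th:width} gives $\Omega(S)$. For the other term, take the $n$ points in dimension $k\le\lceil\log_2n\rceil$ from Problem~2. Each neuron has at most $2^{N+k}$ relevant weight vectors. For each of them, its output pattern has at most $n$ breakpoints as the bias varies. Hence $2^n\le2^N\big(2^{N+k}(n+1)\big)^N$, and $N=\Omega(\sqrt n)$. This proves Theorem~\ref{th:bnn}.

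\subsection{Example: Three Choices of Dimension and Separation}

Table~\ref{tab:example} evaluates the bounds for three admissible choices of $d$ and $\delta$. In the first column the later layers dominate, and binarization costs a factor $\sqrt{\log n}$. In the other two columns the first layer dominates, and binarization costs only a constant factor. Those two columns have the same $n$ and $\delta$. Baum's target $O(\sqrt n)$ can be met in the plane, but no depth allows it in dimension $\lceil\log_2n\rceil$.

\begin{table}[h]
\centering
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{|l|c|c|c|}
\hline
\textbf{Dimension} $d$ & $\lceil\log_2n\rceil$ & $\lceil\log_2n\rceil$ & $2$\\
\textbf{Separation} $\delta$ & $1/2$ & $n^{-1/2}$ & $n^{-1/2}$\\
\hline
First layer, upper bound of~\cite{rajput} & $\log n$ & $\sqrt n\log n$ & $\sqrt n\log n$\\
First layer, optimal & $\log n$ & $\sqrt n\log n$ & $\sqrt n$\\
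\hline
Neurons, upper bound of~\cite{rajput} & $\sqrt n\log^2n$ & $\sqrt n\log^2n$ & $\sqrt n\log^2n$\\
Neurons, optimal threshold network & $\sqrt{n/\log n}$ & $\sqrt n\log n$ & $\sqrt n$\\
Neurons, optimal BNN & $\sqrt n$ & $\sqrt n\log n$ & $\sqrt n$\\
\hline
\end{tabular}
\caption{Sizes for memorizing $n$ separated points, up to constant factors.}
\label{tab:example}
\end{table}

\end{document}
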